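# The Price of Normalization in Spectral Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral contrastive loss has a clean guarantee. If augmentations cross between classes with probability $\alpha$, and the clusters of the augmentation graph have conductance $\rho$, then its minimizers have linear probe error $\widetilde O(\alpha/\rho^2)$. This guarantee concerns unconstrained features, whereas the accompanying algorithm projects every feature onto a ball. We determine what the projection costs. With $m$ clusters, a fixed radius, representation dimension $k\gtrsim m+\rho^{-2}$ and small $\alpha$, the worst-case linear probe error is
$$\Theta(m/k)+\alpha^{\Theta(\rho)}.$$
Normalization thus moves the conductance from the prefactor into the exponent. In particular, there are two-cluster problems with $\alpha=e^{-\Omega(1/\rho)}$ on which every normalized minimizer has constant error, while unconstrained minimizers have exponentially small error. The upper bound holds at every local minimizer and needs no eigengap. Our analysis replaces the graph Laplacian by a Schrödinger operator whose potential is created by the norm constraint.

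## 1 Introduction

Contrastive learning methods usually normalize their features before comparing them (Chen et al., 2020; Wang and Isola, 2020). The theory of HaoChen et al. (2021) explains why contrastive features support linear classification. It studies the spectral contrastive loss
$$\mathcal L(f)=-2\,\mathbb E_{x,x^+}\big[f(x)^\top f(x^+)\big]+\mathbb E_{x,x^-}\big[(f(x)^\top f(x^-))^2\big],$$
whose minimizers span the top eigenfunctions of the population augmentation graph. These eigenfunctions give linear probe error $\widetilde O(\alpha/\rho^2)$, where $\alpha$ measures the connections between classes and $\rho$ the connections inside clusters.

However, the encoder in the experiments of that paper ends with a projection onto a ball of radius $\sqrt\mu$, with $\mu\in\{1,3,10\}$ and $k\in\{1000,8192\}$. For an unconstrained minimizer, $\mathbb E\|f(x)\|^2$ is the sum of the top $k$ eigenvalues of the graph. With 100 well-separated classes, this sum is about 100 or more. Such a minimizer does not fit in the ball, so the realizability assumption of the theory fails however expressive the network is.

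This paper asks whether the guarantee survives the projection. One might expect it to, because rescaling each feature vector after training does not change the predictions of a linear head. We show that rescaling during training is very different. Without normalization, small error requires only $\alpha\ll\rho^2$. With normalization, it requires $\log(1/\alpha)\gg 1/\rho$ in the worst case.

The reason is that normalized features are eigenfunctions of $U-L$, where $L$ is the graph Laplacian and $U\ge0$ is a potential formed by the Lagrange multipliers. The role of a cluster's indicator function is now played by the top eigenfunction of $U-L$ on that cluster. This function is positive, which makes linear classification possible. It can also be exponentially small on a constant fraction of the cluster, where an exponentially weak connection to another class can outweigh it.

In summary, our contributions are: 1) a linear probe guarantee for all local minimizers of the normalized loss, under assumptions on the augmentation graph alone; 2) lower bounds for global minimizers that match it for clustered graphs, both in the exponent and in the dimension; and 3) a power-law guarantee under the more general data assumptions of HaoChen et al. (2021). We also observe that constraining only the average norm keeps the error linear in $\alpha$.

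## 2 Additional related works

**Theoretical works on spectral contrastive learning.** The closest work is HaoChen et al. (2021), whose setting and error measure we use. HaoChen et al. (2022) work with the intra-cluster conductance condition that we adopt, and obtain error quadratic in $\alpha$ under a pointwise bound on cross-cluster edges. Saunshi et al. (2022) study restricted function classes, Johnson et al. (2022) prove an optimality property of the eigenfunctions, and Li and Neuman (2025) approximate them by neural networks. These results concern features with no pointwise norm constraint.

**Theoretical works on normalized features.** Wang and Isola (2020) describe contrastive learning on the sphere through alignment and uniformity. Downstream bounds for normalized encoders typically involve the alignment or the cluster centers of the learned encoder (Huang et al., 2021; Wang et al., 2022; Waida et al., 2023), or restrict the function class (Parulekar et al., 2023). Our bounds involve only the graph, the radius and the dimension. Some analyses replace per-sample normalization by normalization on average (Gui et al., 2023). Our results show that, for the spectral loss, the two can behave very differently.

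**Techniques.** Without the rank constraint, our objective on the sphere is a nearest correlation matrix problem. Its solution is known to be the positive part of a diagonal shift of the input (Higham, 2002; Malick, 2004). We handle the rank constraint by averaging the Hessian over tangent directions, as Mei et al. (2017) do for low-rank semidefinite programs. Controlling a positive eigenfunction through its logarithm goes back to Moser (1961).

## 3 Normalized spectral contrastive learning on population data

Natural data $\bar x$ have labels $y(\bar x)$, and their augmentations $x\sim\mathcal A(\cdot|\bar x)$ lie in a finite set $\mathcal X$. A positive pair $(x,x^+)$ consists of two independent augmentations of the same $\bar x$, and $x^-$ is an independent copy of $x$.

A linear head $B$ predicts $\arg\max_j(f(x)^\top B)_j$ on an augmentation, with ties going to the smallest index. On a natural datapoint it predicts by plurality vote over the augmentations. The linear probe error $\mathcal E(f)$ is the smallest error of this predictor over all $B$.

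### 3.1 Augmentation graph and normalized features

The augmentation graph has weights $w_{xx'}=\mathbb E_{\bar x}[\mathcal A(x|\bar x)\mathcal A(x'|\bar x)]$ and vertex masses $w_x=\sum_{x'}w_{xx'}>0$. We write $w(S)$ for the mass of a set and $w(S,T)=\sum_{x\in S,x'\in T}w_{xx'}$. The *cross weight* of a partition is the probability that $x$ and $x^+$ lie in different parts.

Fix $\mu>0$. A *normalized minimizer*, local or global, minimizes $\mathcal L$ over all $f:\mathcal X\to\mathbb R^k$ satisfying $\|f(x)\|^2\le\mu$ for every $x$. All results on normalized minimizers, and their proofs, also hold for the sphere constraint $\|f(x)\|^2=\mu$.

Throughout, $0<\rho\le1$. The letters $c,C$ and the notation $\lesssim$ stand for positive constants that depend only on $\mu$.

**Assumption 3.1 (clustered graph).** The set $\mathcal X$ is partitioned into at most $m$ clusters $X_i$. Each $\bar x$ has an index $i(\bar x)$ that determines its label, and:

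1. $\Pr[x\notin X_{i(\bar x)}]\le\alpha$;
2. $w(S,X_i\setminus S)\ge\rho\,w(S)$ whenever $S\subseteq X_i$ and $w(S)\le w(X_i)/2$.

This is the motivating case of the following condition, which combines Assumptions 3.5 and 3.6 of HaoChen et al. (2021).

**Assumption 3.2 (no sparse $(m+1)$-partition).** Some classifier predicts $y(\bar x)$ from $x$ with error at most $\alpha$. Every partition of $\mathcal X$ into $m+1$ nonempty sets contains a set $S$ with $w(S,\mathcal X\setminus S)\ge\rho\,w(S)$.

Assumption 3.1 implies Assumption 3.2, since among $m+1$ disjoint sets there is one that contains at most half of every cluster. Under either assumption, unconstrained minimizers have error $\widetilde O(\alpha/\rho^2)$ once $k$ exceeds a constant multiple of $m$ and of the number of classes (HaoChen et al., 2021, Theorem 3.8).

### 3.2 Theoretical guarantees for normalized minimizers

**Theorem 3.3 (upper bound).** Suppose Assumption 3.1 holds and $k\ge C/\rho^2$. Then every normalized local minimizer satisfies
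$$\mathcal E(f)\lesssim \frac mk+(m^3\alpha)^{c\rho}.$$

The bound does not depend on $|\mathcal X|$, on the cluster masses, or on any gap at the $k$-th eigenvalue. A power law also holds under the weaker assumption.

**Theorem 3.4 (upper bound for general graphs).** Suppose Assumption 3.2 holds and $k\ge C\log(m+1)/\rho^2$. Then every normalized local minimizer satisfies
$$\mathcal E(f)\lesssim \frac{m^2}k+\alpha^{\theta},\qquad \theta=(c\rho/m^2)^{2m+4}.$$

Both theorems are proved in Appendix A.

### 3.3 Matching lower bounds

Our main result shows that the exponent of order $\rho$ cannot be improved.

**Theorem 3.5 (main theorem).** For every $\rho\le c$ and $\alpha\in(0,1)$, there is a binary problem satisfying Assumption 3.1, with two clusters of equal mass, that has the following property. For every $k\ge C/\rho^2$, every normalized global minimizer satisfies
$$\mathcal E(f)\ge\tfrac1{10}\,\alpha^{C\rho}.$$
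This remains true if the head has a bias. Moreover, each vertex sends at most an $\alpha$ fraction of its weight to the other cluster.

Take $\alpha=e^{-c/\rho}$ with $c$ small. Then every normalized minimizer has error at least $0.09$, and increasing the dimension does not help. On the same problem, unconstrained minimizers have error $\widetilde O(\rho^{-2}e^{-c/\rho})$.

The term $m/k$ is also necessary, even when the classes are exactly disconnected.

**Proposition 3.6 (finite dimension).** Let $\rho\le c$, $m\ge3$ and $k\ge\max\{m,2\mu\}$. There is a problem satisfying Assumption 3.1 with $\alpha=0$ on which some normalized global minimizer has $\mathcal E(f)\ge m/(16k)$.

Both lower bounds are proved in Appendix B. Since $m^3\alpha\le\alpha^{1/4}$ when $\alpha\le m^{-4}$, they combine with Theorem 3.3 as follows.

**Corollary 3.7 (worst-case error).** Let $\rho\le c$, $m\ge3$, $k\ge\max\{m,C/\rho^2\}$ and $\alpha\le m^{-4}$. Let $\mathcal E^*$ be the supremum of $\mathcal E(f)$ over problems satisfying Assumption 3.1 and their normalized global minimizers. Then
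$$\frac mk+\alpha^{C\rho}\ \lesssim\ \mathcal E^*\ \lesssim\ \frac mk+\alpha^{c\rho}.$$

### 3.4 Normalizing on average

The loss of accuracy comes from imposing the constraint separately at each point.

**Proposition 3.8.** Suppose Assumption 3.1 holds and $k\ge m$. Every global minimizer of $\mathcal L$ subject to $\mathbb E\|f(x)\|^2\le\mu$ satisfies $\mathcal E(f)\lesssim\alpha(\rho^{-2}+m)$.

We include this for comparison. Its proof, in Appendix C, is a standard water-filling argument; see Torralba and Weiss (2026) for a related use.

## 4 Analysis Framework and Proof Sketch

We give functions on $\mathcal X$ the inner product $\langle g,g'\rangle=\mathbb E[g(x)g'(x)]$. Let $Ag(x)=\mathbb E[g(x^+)\mid x]$ and $L=I-A$. Since $\langle g,Ag\rangle=\mathbb E_{\bar x}(\mathbb E[g\mid\bar x])^2$, we have $0\preceq A,L\preceq I$.

A symmetric kernel acts by $Kg(x)=\mathbb E_{x^-}[K(x,x^-)g(x^-)]$. We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm and $T_+$ for the positive part of a self-adjoint operator $T$. The kernel of $f$ is $K(x,x')=f(x)^\top f(x')$. Its range is the span of the coordinates of $f$, and
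$$\mathcal L(f)=\|A-K\|_F^2-\|A\|_F^2.$$

**Upper bounds.** The optimality conditions give a potential $U\ge0$ such that the features span all eigenfunctions of $H=U-L$ with eigenvalue above $O(1/k)$. Deleting the edges between clusters changes this part of $H$ by only $O(\sqrt\alpha)$. After the deletion, each cluster has a positive top eigenfunction $\psi$, which we use as a score. We prove that $\psi\le t$ on at most an $O(t^{c\rho})$ fraction of the cluster. Taking $t$ to be a small power of $\alpha$ gives Theorem 3.3.

**Lower bound.** Each cluster consists of a noisy hypercube, the *hub*, with a path of length $n$ attached to every vertex. Mass decays along the paths at rate $\Theta(\rho)$, so their tips have total mass $e^{-\Theta(\rho n)}$.

With no edges between the classes, we can write down the minimizer exactly. The coordinate that identifies the class halves at each step along a path. The other coordinates record which path we are on, and are symmetric about the origin. The tips are therefore linearly separable, but with margin $O(2^{-n})$.

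We then join the tips of each class to the hub of the other with total weight $e^{-\Theta(n)}$. This reverses the class signal at the tips. Taking $n\asymp\log(1/\alpha)$ gives Theorem 3.5.

## 5 Conclusion

Per-sample normalization changes the worst-case dependence of spectral contrastive learning on class overlap from $\alpha/\rho^2$ to $\alpha^{\Theta(\rho)}$. Our results concern the population loss and probes on the normalized output. They do not address probes on earlier layers, and we do not claim that image data resemble our examples.

Two questions remain open. Under Assumption 3.2, we only locate the exponent between $(c\rho/m^2)^{2m+4}$ and $C\rho$. We also do not know whether the upper bounds need $k\gtrsim\rho^{-2}$.

## References

- T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.
- Y. Gui, C. Ma, Y. Zhong. Unraveling projection heads in contrastive learning. arXiv:2306.03335, 2023.
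- J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. arXiv:2106.04156, 2021.
- J. Z. HaoChen, C. Wei, A. Kumar, T. Ma. Beyond separability: Analyzing the linear transferability of contrastive representations to related subpopulations. arXiv:2204.02683, 2022.
- N. J. Higham. Computing the nearest correlation matrix—a problem from finance. *IMA J. Numer. Anal.* 22, 2002.
- W. Huang, M. Yi, X. Zhao, Z. Jiang. Towards the generalization of contrastive self-supervised learning. arXiv:2111.00743, 2021.
- D. D. Johnson, A. El Hanchi, C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. arXiv:2210.01883, 2022.
- C. Li, A. M. Neuman. Consistency of augmentation graph and network approximability in contrastive learning. arXiv:2502.04312, 2025.
- A. Louis, K. Makarychev. Approximation algorithm for sparsest $k$-partitioning. SODA, 2014.
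- J. Malick. A dual approach to semidefinite least-squares problems. *SIAM J. Matrix Anal. Appl.* 26, 2004.
- S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. arXiv:1703.08729, 2017.
- J. Moser. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.* 14, 1961.
- A. Parulekar et al. InfoNCE loss provably learns cluster-preserving representations. arXiv:2302.07920, 2023.
- N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. arXiv:2202.14037, 2022.
- A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82, 1989.
- A. Torralba, Y. Weiss. A theory of contrastive learning with natural images. arXiv:2607.07470, 2026.
- H. Waida et al. Towards understanding the mechanism of contrastive learning via similarity structure. arXiv:2304.00395, 2023.
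- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. arXiv:2005.10242, 2020.
- Y. Wang, Q. Zhang, Y. Wang, J. Yang, Z. Lin. Chaos is a ladder. arXiv:2203.13457, 2022.

## A Proofs for Section 3.2

We use two published inequalities. Cheeger's inequality (Sinclair and Jerrum, 1989) says that a cluster $X$ in Assumption 3.1 satisfies, for every $g$,
$$\tfrac12\sum_{x,x'\in X}w_{xx'}(g(x)-g(x'))^2\ge\tfrac{\rho^2}2\,w(X)\operatorname{Var}(g\mid X).\tag{1}$$
In particular, the diagonal block of $L$ on $X$ has at most one eigenvalue below $\rho^2/2$.

The higher-order Cheeger inequality (Louis and Makarychev, 2014; Lemma B.4 of HaoChen et al., 2021) gives a partition into $t$ sets, each of conductance $O(\sqrt{\lambda_{2t}\log t})$. Here $\lambda_j$ is the $j$-th smallest eigenvalue of $L$. Under Assumption 3.2, $L$ therefore has fewer than $2m+2$ eigenvalues below $c\rho^2/\log(m+1)$.

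In this appendix, $f$ is a normalized local minimizer with kernel $K$, and $k\ge3$. Set
$$\delta=\frac{2\mu+1}{k-2},\qquad b=\mu+3.$$
We assume $\alpha>0$, since the case $\alpha=0$ follows by letting $\alpha$ decrease to zero in the bounds.

### A.1 The potential

Define $U(x)=1$ if $K(x,x)<\mu$. Otherwise define it by
$$\mu U(x)=\mathbb E_{x^-}K(x,x^-)^2+\mathbb E[\mu-K(x,x^+)\mid x].\tag{2}$$
In both cases $0\le U\le\mu+2$, and
$$U(x)\ge\frac{\mathbb E_{x^-}K(x,x^-)^2+\frac12\mathbb E[\|f(x)-f(x^+)\|^2\mid x]}{\mu^2+2\mu}.\tag{3}$$
Let $H=U-L$, where $U$ acts by multiplication.

**Lemma A.1.** We have $HK=K^2$ and $H\preceq K+\delta I$.

*Proof.* The gradient of $\mathcal L$ in $f(x)$ is $4w_x(Kf-Af)(x)$. It vanishes if $\|f(x)\|^2<\mu$, and is parallel to $f(x)$ otherwise. Taking its inner product with $f(x)$ and using (2) gives $Kf-Af=(U-1)f$. Thus $Hf=Kf$ coordinatewise, and $HK=K^2$.

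Put $T=K-H$. It vanishes on the range of $K$ and equals $-H$ on the orthogonal complement. Since $-H\preceq L$, we have $T\preceq I$.

Let $z:\mathcal X\to\mathbb R^k$ satisfy $z(x)\perp f(x)$. Move each $f(x)$ with initial velocity $z(x)$, keeping its norm fixed unless $f(x)=0$. Along this feasible curve, $\mathcal L$ differs by a constant from the squared Hilbert–Schmidt distance between the kernel and the fixed operator $H$. The latter function has zero gradient at $f$, so its Hessian in direction $z$ is nonnegative:
$$2\sum_i\langle z_i,Tz_i\rangle+\mathbb E\big(f(x)^\top z(x^-)+z(x)^\top f(x^-)\big)^2\ge0.$$
The second term is at most $4\,\mathbb E(z(x)^\top f(x^-))^2$.

Let $u(x)=f(x)/\|f(x)\|$, or any unit vector if $f(x)=0$. Given a scalar function $g$, take $z(x)=g(x)(I-u(x)u(x)^\top)e_j$ and sum over $j\le k$. The product of the projections at $x$ and $x'$ has trace $k-2+(u(x)^\top u(x'))^2$. Hence
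$$(k-2)\langle g,Tg\rangle+\sum_{i,j}\langle gu_iu_j,T(gu_iu_j)\rangle+2\mu\|g\|^2\ge0.$$
The middle sum is at most $\sum_{i,j}\|gu_iu_j\|^2=\|g\|^2$. So $T\succeq-\delta I$. ∎

### A.2 Decoupling a partition

Fix a partition of $\mathcal X$ with cross weight $\eta$. Let $H_\circ$ be the block-diagonal part of $H$, and define
$$K'=(H-\delta I)_+,\qquad K_\circ=(H_\circ-\delta I)_+.$$

**Lemma A.2.** We have $0\preceq K'\preceq K$ and $\|K'-K_\circ\|_F^2\le\mu\eta$.

*Proof.* Lemma A.1 gives $K'=(K-\delta I)_+$. This proves the first claim, which implies $|K'(x,x')|\le\mu$.

Taking the positive part is the metric projection onto a closed convex cone, so
$$\|K'-K_\circ\|_F^2\le\operatorname{tr}\big((K'-K_\circ)(H-H_\circ)\big).$$
Here $H-H_\circ$ is the off-block part of $A$, and $K_\circ$ is block diagonal. The right side therefore equals $\mathbb E[K'(x,x^+)\mathbf 1\{x,x^+\text{ lie in different parts}\}]\le\mu\eta$. ∎

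For a part $X$, let $h_X$ be the top eigenvalue of the block of $H$ on $X$. Since $H+I=A+U$ has nonnegative entries, Perron–Frobenius gives a corresponding unit eigenfunction $\psi_X\ge0$. We extend it by zero outside $X$. For $x\in X$, its eigenvalue equation gives
$$\sum_{x'\in X}w_{xx'}\psi_X(x')\le(1+h_X)\,w_x\psi_X(x)\le b\,w_x\psi_X(x).\tag{4}$$
Summing over $S_t=\{x\in X:\psi_X(x)\le t\}$, we obtain
$$w(S_t,X\setminus S_t)\le\frac bt\,\mathbb E[\psi_X\mathbf 1_{S_t}].\tag{5}$$

**Lemma A.3.** Let $X$ be a part.

(a) If the block of $L$ on $X$ has at most $M$ eigenvalues below $\lambda$, where $M\ge1$, then
$$h_X\ge c\min\{w(X)/M,\lambda\}-C\eta/w(X).$$

(b) If $h_X\ge\max\{2\delta,4\sqrt{\mu\eta}\}$, then $w(\{\psi_X>1/4\})\ge h_X/(48\mu)$.

*Proof.* (a) Testing on $\mathbf 1_X$ gives $h_X\ge\mathbb E[U\mid X]-\eta/w(X)$. If $\|f\|^2<\mu$ on at least half the mass of $X$, then $\mathbb E[U\mid X]\ge1/2$ and we are done. Otherwise the kernel $K_X$ of $f\mathbf 1_X$ has trace at least $\mu w(X)/2$. By (3),
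$$\mathbb E[U\mathbf 1_X]\ge c\big(\|K_X\|_F^2+\operatorname{tr}(LK_X)-\mu\eta\big).$$
Let $\Pi$ project onto the eigenfunctions of the block of $L$ with eigenvalue below $\lambda$. If $\operatorname{tr}(\Pi K_X)\ge\mu w(X)/4$, Cauchy–Schwarz gives $\|K_X\|_F^2\gtrsim w(X)^2/M$. Otherwise $\operatorname{tr}(LK_X)\ge\lambda\mu w(X)/4$. Either bound proves the claim.

(b) Write $\psi=\psi_X$ and $g=K'\psi/(h_X-\delta)$. Since $K_\circ\psi=(h_X-\delta)\psi$, Lemma A.2 gives $\|g-\psi\|\le1/2$. Cauchy–Schwarz for the form $K'$ gives
$$g(x)^2\le\frac{K'(x,x)\langle\psi,g\rangle}{h_X-\delta}\le\frac{3\mu}{h_X}.$$
For $S=\{\psi>1/4\}$ we have $1=\|\psi\|\le\frac14+\frac12+\|g\mathbf 1_S\|$. Thus $1/16\le3\mu\,w(S)/h_X$. ∎

The next lemma turns these eigenfunctions into a linear head.

**Lemma A.4.** Suppose the parts carry labels, and the label of the part containing $x$ differs from $y(\bar x)$ with probability at most $\alpha$. Let $\mathcal G$ be a family of at most $M$ parts, each with $h_X\ge h_*\ge2\delta$. Then for every $t>0$,
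$$\mathcal E(f)\lesssim\alpha+w\Big(\mathcal X\setminus\bigcup_{X\in\mathcal G}\{\psi_X>t\}\Big)+\frac{M\eta}{h_*^2t^2}.$$

*Proof.* Let $a_j$ be the sum of $\psi_X/(h_X-\delta)$ over the parts in $\mathcal G$ with label $j$. Then $\|a_j\|\le2\sqrt M/h_*$, and $K_\circ a_j$ is the sum of the corresponding $\psi_X$. We use $K'a_j$ as the score for class $j$. It lies in the range of $K$, so it is linear in $f$.

Let $D(x)=\|(K'-K_\circ)(x,\cdot)\|$, so that $\mathbb ED^2\le\mu\eta$. If $D(x)\le th_*/(4\sqrt M)$, every score at $x$ is within $t/2$ of $K_\circ a_j(x)$. If also $\psi_X(x)>t$ for some $X\in\mathcal G$, the head predicts the label of $X$. Markov's inequality now gives the bound for a single augmentation.

The vote can err only if at least half of the augmentations are misclassified. This costs a factor of two. ∎

### A.3 Proof of Theorem 3.3

The exponent comes from the following estimate.

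**Lemma A.5.** Use the partition of Assumption 3.1. If $h_X\ge\max\{2\delta,4\sqrt{\mu\eta},\eta/w(X)\}$, then $w(S_t)\lesssim w(X)\,t^{\rho/b}$ for all $t>0$.

*Proof.* The cluster is connected, so $\psi_X>0$ on it. Let $g=\log\psi_X$. Divide the first inequality of (4) by $\psi_X(x)$, sum over $x$, and symmetrize. This gives
$$\sum_{x,x'\in X}w_{xx'}\big(\cosh(g(x)-g(x'))-1\big)\le h_Xw(X)+\eta\le2h_Xw(X).$$
By (1), $\operatorname{Var}(g\mid X)\le4h_X/\rho^2$. By Lemma A.3(b), $g>-\log4$ with conditional probability at least $h_X/(48\mu)$. Chebyshev's inequality therefore gives $\mathbb E[g\mid X]\ge-C/\rho$. Applying it again gives $t_0\ge e^{-C/\rho}$ with $w(S_{t_0})\le w(X)/2$.

Put $F(t)=w(S_t)$ and $G(t)=\int_0^tF$, so that $\mathbb E[\psi_X\mathbf 1_{S_t}]=tF(t)-G(t)$. For $t\le t_0$, the conductance assumption and (5) give $\rho F\le b(F-G/t)$. Hence $tG'\ge(1+\rho/b)G$ almost everywhere, and $G(t)/t^{1+\rho/b}$ is nondecreasing on $(0,t_0]$. Since $G(t_0)\le t_0w(X)/2$, for $2t\le t_0$ we get
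$$F(t)\le G(2t)/t\le w(X)\,(2t/t_0)^{\rho/b}.$$
The resulting bound on $F(t)$ is trivial when $2t>t_0$. Finally, $t_0^{-\rho/b}\lesssim1$. ∎

*Proof of Theorem 3.3.* Let $\epsilon=(m^3\alpha)^{1/8}$. We show $\mathcal E(f)\lesssim m/k+\epsilon^{\rho/b}$. We may assume $\epsilon\le c_1\rho^2$ for a small constant $c_1$, because otherwise $\epsilon^{\rho/b}\gtrsim1$.

The partition into clusters has $\eta\le2\alpha=2\epsilon^8/m^3$. Let $p=\max\{C_1/k,\epsilon/m\}$ for a large constant $C_1$, and let $\mathcal G$ consist of the clusters of mass at least $p$. For these clusters, $\eta/w(X)\le2\epsilon^7/m^2$. Lemma A.3(a) with $M=1$ gives
$$h_X\ge h_*:=c\min\{p,\rho^2\}\ge c\,\epsilon/m.$$
We have $h_*\ge2\delta$ when $k\ge C_1/\rho^2$. The other conditions of Lemma A.5 hold because $c_1$ is small. Lemmas A.4 and A.5 with $t=\epsilon$ now give
$$\mathcal E(f)\lesssim\alpha+mp+\epsilon^{\rho/b}+\epsilon^4\lesssim m/k+\epsilon^{\rho/b}.\qquad∎$$

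### A.4 Proof of Theorem 3.4

Let $M=2m+2$ and $\lambda=c\rho^2/\log(m+1)\le1$, so that $L$ has fewer than $M$ eigenvalues below $\lambda$. We use the following consequence.

(∗) Among any $M$ nonzero functions with disjoint supports, one has $\langle g,Lg\rangle\ge\frac\lambda2\|g\|^2$.

Indeed, each edge meets at most two supports. So the Rayleigh quotient on the span of the functions is at most twice the largest individual quotient.

Set $s=\sqrt{\lambda/(64b)}$, $R=4M/s+4$ and $\epsilon=(2\alpha)^{R^{-M-1}}$. Since $R\lesssim m^2/\rho$, it suffices to show $\mathcal E(f)\lesssim M^2/k+\epsilon^{1/R}$. We may assume $\epsilon\le c_1/R^2\le c_1\lambda/M^2$ for a small constant $c_1$, because otherwise $\epsilon^{1/R}\gtrsim1$.

**Choosing a partition.** Call a set *heavy* if its mass is at least $\epsilon^2$. For $1\le j\le M+1$, consider the refinements of the classifier's partition that have cross weight at most $\epsilon^{R^j}$. The classifier's own partition qualifies, since its cross weight is at most $2\alpha$.

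Let $N_j$ be the largest number of heavy parts in such a refinement. It is nonincreasing in $j$, and (∗) applied to indicators gives $N_j<M$. So $N_j=N_{j+1}$ for some $j\le M$. Put $\zeta=\epsilon^{R^j}$ and fix a partition attaining $N_{j+1}$. Its cross weight satisfies $\eta\le\zeta^R$. Splitting any part into two heavy sets cuts weight at least $\zeta/4$, since otherwise $N_j>N_{j+1}$.

Let $p=\max\{C_1M/k,\epsilon\}$, and let $\mathcal G$ consist of the parts of mass at least $p$. Then $|\mathcal G|<M$. The remaining parts have total mass at most $2Mp$. Otherwise we could group them into $M$ disjoint unions of mass at least $p$, contradicting (∗).

By interlacing and Lemma A.3(a), every $X\in\mathcal G$ satisfies
$$h_X\ge h_*:=c\min\{p/M,\lambda\}\ge\max\{2\delta,\ 4\sqrt{\mu\eta},\ (48\mu+1)\epsilon^2\},$$
provided $C_1$ is large and $k\ge C_1/\lambda$. By Lemma A.3(b), the set $\{\psi_X>1/4\}$ is heavy.

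**The eigenfunction is rarely small.** Fix $X\in\mathcal G$, and put $\psi=\psi_X$ and $t_*=\zeta^{2M/s}/4$. We claim that $S_{t_*}$ is not heavy. Suppose it is. For $t\in[t_*,1/4]$, define
$$v_t=\min\{\psi/t,\ t/\psi\}^s,$$
with $v_t=0$ where $\psi=0$. Both $S_t$ and $X\setminus S_t$ are heavy, so (5) gives
$$\|v_t\|^2\ge\mathbb E[\mathbf 1_{S_t}\psi/t]\ge\zeta/(4b).$$

By (4), no edge inside $X$ joins a zero of $\psi$ to a point where $\psi>0$. If $\psi(x')=e^z\psi(x)>0$ with $z\ge0$, then
$$|v_t(x')-v_t(x)|\le(e^{sz}-1)v_t(x)\le2se^{z/2}v_t(x).$$
Charge each edge inside $X$ to its endpoint with smaller $\psi$, and apply (4). The edges leaving $X$ contribute at most $\eta$, so
$$\langle v_t,Lv_t\rangle\le4bs^2\|v_t\|^2+\eta.$$

The truncation $\max\{v_t-\zeta,0\}$ has no larger energy and has norm at least $\|v_t\|/2$. Its Rayleigh quotient is therefore at most $16bs^2+16b\zeta^{R-1}<\lambda/2$. For $t=\zeta^{2i/s}/4$ with $i=1,\dots,M$, these truncations have disjoint supports. This contradicts (∗) and proves the claim.

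**Bounding the error.** Apply Lemma A.4 with $t=t_*$. Since $h_*\ge\zeta$ and $M\le1/\zeta$, its last term is at most $16\zeta^{R-3-4M/s}=16\zeta$. Hence
$$\mathcal E(f)\lesssim\alpha+Mp+M\epsilon^2+\zeta\lesssim M^2/k+\epsilon^{1/R}.\qquad∎$$

## B Proofs for Section 3.3

We describe our examples as graphs. The next lemma turns them into learning problems.

**Lemma B.1.** Consider symmetric nonnegative weights that sum to one and satisfy $\sum_{x'\ne x}w_{xx'}\le\frac49w_x$, together with a labeled partition of cross weight $\eta$. These weights form the augmentation graph of a problem satisfying item 1 of Assumption 3.1 with $\alpha=\frac34\eta$. In this problem, the error of any head equals the mass of the vertices it misclassifies.

*Proof.* Let $q_{xx'}=\frac94w_{xx'}$ for $x\ne x'$, and choose $q_{xx}\ge0$ so that row $x$ sums to $w_x$. A natural datapoint is an ordered pair $(x,x')\sim q$, with the cluster and label of $x$. Its augmentation is $x$ with probability $2/3$ and $x'$ otherwise.

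The resulting graph has masses $w_x$ and off-diagonal weights $\frac29(q_{xx'}+q_{x'x})=w_{xx'}$. An augmentation leaves its cluster with probability $\frac13\cdot\frac94\eta$. The vote on $(x,x')$ always equals the prediction at $x$. ∎

### B.1 The graph for Theorem 3.5

Set
$$\omega_0=\tfrac18\min\{1,\mu^{-1/2}\},\qquad h_0=\frac{\mu\omega_0^2}8,\qquad s=\frac{8\rho}{h_0},\qquad d=\Big\lceil\frac{128\mu}{h_0s^2}\Big\rceil,$$
$$n=1+\big\lceil s^{-1/2}+10\log(1/\alpha)\big\rceil,\qquad a=\tfrac12(8/9)^{n-1}.$$
The hypothesis $\rho\le c$ lets us take $s$ as small as needed. In particular, $s\le1/300$.

**Masses.** For $1\le t\le n$, let $P_t=\frac12(1-s)^{t-1}$. Put $p_0=\frac12$, $p_t=sP_t$ for $0<t<n$, and $p_n=P_n$. Then $P_t=\sum_{j\ge t}p_j$, and
$$p_n\ge0.4\,\alpha^{20s},\qquad a/p_n\le0.9^{n-1}\le\alpha,\qquad a/p_n^3\le4\cdot0.9^{1/\sqrt s}.\tag{6}$$
The vertices are the triples $(y,t,\xi)\in\{\pm1\}\times\{0,\dots,n\}\times\{\pm1\}^d$. Such a vertex has mass $2^{-d-1}p_t$, and its cluster and label are $y$.

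**Features.** Let $\omega_t=2^{-t}\omega_0$ for $t<n$, and $\omega_n=s2^{-n}\omega_0$. With $e_{+1},e_{-1}$ the standard basis of $\mathbb R^2$, define
$$f_0(y,t,\xi)=\sqrt\mu\;e_y\otimes\big(\sin\omega_t,\ \cos\omega_t\cdot\xi/\sqrt d\big)\in\mathbb R^{2d+2}.$$
Its coordinates are orthogonal functions. Two have squared norm $h$ and the others have squared norm $\sigma$, where
$$h=\frac\mu2\sum_tp_t\sin^2\omega_t,\qquad \sigma=\frac\mu{2d}\sum_tp_t\cos^2\omega_t.$$
Put $\Delta=h-\sigma$. Since $h_0\le h\le1/128$ and $\mu/(4d)\le\sigma\le\mu/(2d)$, we have
$$h_0/2\le\Delta\le1/128,\qquad s^2\lesssim\sigma\le\Delta s^2/128.\tag{7}$$

**Edges.** We choose the weights inside each cluster to make $f_0$ stationary. Define
$$J_t=\Delta\sum_{j\ge t}p_j\sin\omega_j\cos\omega_j,\qquad \kappa_t=\frac{J_t}{\sin(\omega_{t-1}-\omega_t)}\ \ (1\le t\le n),\qquad v=\frac{2J_0}{\sin\omega_0\cos\omega_0}.$$
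For $j\ge1$ we have $p_j\omega_j=sP_j2^{-j}\omega_0$. Hence, for $t\ge1$, $J_t$ is within a factor of two of $\Delta sP_t2^{-t}\omega_0$. Also, $\sin(\omega_{t-1}-\omega_t)$ is within a factor of two of $2^{-t}\omega_0$. Together with $p_0=1/2$, this gives
$$\Delta sP_t/4\le\kappa_t\le4\Delta sP_t,\qquad \Delta\le v\le2\Delta.\tag{8}$$

Let $Q$ be the Markov matrix that flips each coordinate of $\xi$ independently with probability $1/4$. It has eigenvalue $2^{-j}$ on Fourier characters of degree $j$. The edge weights are $2^{-d-1}$ times the following:

- $\kappa_t$ between $(y,t-1,\xi)$ and $(y,t,\xi)$;
- $vQ(\xi,\xi')$ between $(y,0,\xi)$ and $(y,0,\xi')$, for $\xi\ne\xi'$;
- $a2^{-d}$ between $(y,n,\xi)$ and $(-y,0,\xi')$, for all $\xi,\xi'$.

The remaining mass at each vertex goes to a self-loop. The subscript $a$ refers to this graph. On operators and losses, the subscript $0$ refers to the same construction with $a$ replaced by zero.

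**Lemma B.2.** This graph is realized by a problem satisfying Assumption 3.1 with $m=2$.

*Proof.* By (8), the non-loop weight at any vertex is at most a fraction $8\Delta+a/p_n\le4/9$ of its mass. The fraction going to the other cluster is at most $a/p_n\le\alpha$. The cross weight is $2a\le\alpha$, so Lemma B.1 gives item 1.

Let $g$ be the indicator of a subset $S$ of a cluster $X$. Put $\beta=\mathbb E_\xi g(0,\xi)$ and $D_t=\mathbb E_\xi|g(t,\xi)-g(t-1,\xi)|$. Telescoping along the paths gives
$$2\min\{w(S),w(X\setminus S)\}\le\min\{\beta,1-\beta\}+\sum_tP_tD_t.$$
Since $Q$ has spectral gap $1/2$,
$$2w(S,X\setminus S)\ge\tfrac v2\beta(1-\beta)+\sum_t\kappa_tD_t.$$
By (8), the conductance is at least $\Delta s/4\ge\rho$. ∎

### B.2 Identifying the minimizer

Let $K_0$ be the kernel of $f_0$. We regard the loss as a function of the kernel.

**Lemma B.3.** There is a potential $U_0(t)\le1$, with $U_0(t)\le\sigma+\Delta/8$ for $t\ge1$, such that $H_0=U_0-L_0$ has the following properties. It equals $K_0$ on the range of $K_0$, and it is at most $-\sigma I$ on the orthogonal complement. Moreover, every $K\succeq0$ with $K(x,x)\le\mu$ satisfies
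$$\mathcal L_0(K)-\mathcal L_0(K_0)\ge\|K-K_0\|_F^2.\tag{9}$$

*Proof.* Set $\kappa_0=\kappa_{n+1}=0$ and $J_{n+1}=0$. On sequences with inner product weighted by $p$, define
$$(\Lambda g)_t=\frac{\kappa_t(g_t-g_{t-1})+\kappa_{t+1}(g_t-g_{t+1})}{p_t}.$$
Consider functions $g_t\chi(\xi)$ supported on one cluster, where $\chi$ is a character of degree $j$. On these, $L_0$ acts as $\Lambda+2(1-2^{-j})v\mathbf 1_{t=0}$. Define
$$U_0(t)=\sigma+\frac{(\Lambda\cos\omega)_t}{\cos\omega_t}+v\mathbf 1_{t=0}.$$
By (8), the middle term has absolute value at most $8\Delta\omega_0^2\le\Delta/8$. This gives the bounds on $U_0$.

By construction, $\cos\omega$ is an eigenfunction of $H_0$ in degree one, with eigenvalue $\sigma$. The sine subtraction formula gives, for every $t$ including $t=0$,
$$p_t\big[\sin\omega_t(\Lambda\cos\omega)_t-\cos\omega_t(\Lambda\sin\omega)_t+v\mathbf 1_{t=0}\sin\omega_t\cos\omega_t\big]=J_t-J_{t+1}.$$
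The right side equals $\Delta p_t\sin\omega_t\cos\omega_t$. Dividing by $p_t\sin\omega_t\cos\omega_t$ shows that $\sin\omega$ is an eigenfunction in degree zero, with eigenvalue $\sigma+\Delta=h$. Thus $H_0=K_0$ on the range of $K_0$.

To bound the other eigenvalues, write $g_t=u_t\cos\omega_t$. In degree $j$, summation by parts gives
$$\langle g,(\sigma-H_0)g\rangle_p=\sum_{t\ge1}\kappa_t\cos\omega_{t-1}\cos\omega_t\,(u_t-u_{t-1})^2+\big(\tfrac12-2^{-j}\big)v\,g_0^2.\tag{10}$$
For $z_t=u_t-u_0$, we have
$$\sum_t p_tz_t^2=\sum_{t\ge1} P_t(z_t^2-z_{t-1}^2),\qquad \sum_{t\ge1} P_t(z_t+z_{t-1})^2\le\frac4s\sum_t p_tz_t^2.$$
Cauchy–Schwarz gives $\sum p_tz_t^2\le\frac4s\sum P_t(u_t-u_{t-1})^2$. By (8),
$$\|g\|_p^2\le2u_0^2+\frac{32}{\Delta s^2}\sum_{t\ge1}\kappa_t(u_t-u_{t-1})^2.$$
If $j\ge2$ or $g_0=0$, it follows that (10) is at least $\frac{\Delta s^2}{64}\|g\|_p^2\ge2\sigma\|g\|_p^2$. So every eigenvalue in degree $j\ge2$ is at most $-\sigma$. For each cluster and each character of degree zero or one, at most one eigenvalue exceeds $-\sigma$, and we have already found it.

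Finally, $K_0-A_0=(K_0-H_0)+(U_0-1)$ and $(K_0-H_0)K_0=0$. Expanding the loss gives
$$\mathcal L_0(K)-\mathcal L_0(K_0)=\|K-K_0\|_F^2+2\operatorname{tr}((K_0-H_0)K)+2\,\mathbb E[(1-U_0)(\mu-K(x,x))].$$
The last two terms are nonnegative. ∎

Let $K_a$ minimize $\mathcal L_a$ over positive semidefinite kernels of any rank that satisfy the norm constraint. It is unique by strict convexity. Define $U_a$ from $K_a$ as in Section A.1, and let $H_a=U_a-L_a$.

A factorization of $K_a$ is a global minimizer in every sufficiently large dimension. Lemma A.1 with $k\to\infty$ therefore gives $K_a=(H_a)_+$. The symmetries of the graph act transitively on each level, so by uniqueness $U_a$ depends only on $t$.

**Lemma B.4.** For sufficiently small $s$, we have $\|U_a-U_0\|_\infty+\|L_a-L_0\|_{\rm op}<\sigma$.

*Proof.* On feasible kernels, $|\mathcal L_a-\mathcal L_0|\le8\mu a$. By (9), $\|K_a-K_0\|_F^2\le16\mu a$. Also $\|L_a-L_0\|_{\rm op}\le2a/p_n$.

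Both graphs satisfy $UK=K^2+LK$. Subtracting the two identities gives
$$(U_a-U_0)K_0=(L_a-U_a)(K_a-K_0)+(K_a^2-K_0^2)+(L_a-L_0)K_0.$$
The right side has Hilbert–Schmidt norm $\lesssim\sqrt a/p_n$. Since $\mathbb E_{x^-}K_0(x,x^-)^2\ge\mu\sigma$ for every $x$, the squared norm of the left side is at least $\mu\sigma\sum_tp_t(U_a(t)-U_0(t))^2$.

We have $p_t\ge sp_n$ and $\sigma\gtrsim s^2$. So the quantity in the lemma is $\lesssim\sqrt a\,(sp_n)^{-3/2}$. By (6), this is $o(s^2)$ as $s\to0$, uniformly in $\alpha$. ∎

The next lemma shows that the class signal is reversed at the tips.

**Lemma B.5.** The kernel $K_a$ has rank $2d+2$. Every function in its range has the form
$$F(y,t,\xi)=r_t+y\,g_t+\ell_{y,t}^\top\xi,\qquad\text{with } g_0g_n\le0.$$

*Proof.* Both $H_a$ and $H_0$ preserve four orthogonal spaces: the functions $r_t$, the functions $yg_t$, the functions of degree one in $\xi$, and those of higher degree. By Lemmas B.3 and B.4 and Weyl's inequality, $H_a$ has $1$, $1$, $2d$ and $0$ positive eigenvalues on these spaces, respectively.

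It remains to check the sign for the eigenfunction $yg_t$ with positive eigenvalue $h'$. We have $h'\ge h-\sigma=\Delta$, and $U_a(t)\le2\sigma+\Delta/8\le\Delta/2$ for $t\ge1$. Thus $q_t:=p_t(h'-U_a(t))\ge\Delta p_t/2$ for $t\ge1$. For $1\le t\le n$, the eigenvalue equation reads
$$q_tg_t+\kappa_t(g_t-g_{t-1})+\kappa_{t+1}(g_t-g_{t+1})+a\mathbf 1_{t=n}(g_n+g_0)=0.\tag{11}$$

Let $G$ solve the same recurrence for $1\le t<n$, with $G_0=0$ and $G_1=1$. Since $\kappa_{t+1}\le4\Delta p_t$, induction gives $G_{t+1}\ge\frac98G_t$. Hence $aG_n\ge\frac12\ge\kappa_1$.

The quantity $\kappa_t(G_tg_{t-1}-G_{t-1}g_t)$ is constant for $1\le t\le n$, and equals $\kappa_1g_0$. Multiplying (11) at $t=n$ by $G_n$ therefore gives
$$\big[(q_n+a)G_n+\kappa_n(G_n-G_{n-1})\big]\,g_n=(\kappa_1-aG_n)\,g_0.$$
The bracket is positive, so $g_0g_n\le0$. ∎

### B.3 Proof of Theorem 3.5

Let $k\ge2d+2$, and note that $d\lesssim\rho^{-2}$. The kernel $K_a$ is attainable in dimension $k$, so it is the kernel of every normalized global minimizer.

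Order the labels so that ties go to $+1$. A head then predicts $+1$ exactly where some function $F$ as in Lemma B.5 is nonnegative. A bias can be absorbed into $r_t$.

Choose $t\in\{0,n\}$ with $g_t\le0$. Then $r_t+g_t\le r_t-g_t$, so one of the following holds.

- If $r_t+g_t<0$, every pair $(+1,t,\pm\xi)$ has negative average score and contains a misclassified vertex.
- Otherwise $r_t-g_t\ge0$. Then every pair $(-1,t,\pm\xi)$ has nonnegative average score and contains a misclassified vertex.

In both cases the misclassified mass is at least $p_t/4\ge p_n/4$. By Lemma B.1 and (6),
$$\mathcal E(f)\ge\tfrac1{10}\,\alpha^{20s}=\tfrac1{10}\,\alpha^{160\rho/h_0}.\qquad∎$$

### B.4 Proof of Proposition 3.6

Let $\lambda=\min\{\mu/2,1/4\}$, $\sigma=(\mu-\lambda)/k$, $j=\lfloor(m-1)/2\rfloor$ and $\ell=k-1-j$. Take $j$ pairs of isolated vertices. Each of these vertices is its own cluster and has mass $\sigma/(2\mu)$. The two vertices in a pair have opposite labels.

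The remaining mass $W=1-j\sigma/\mu$ is spread uniformly over a cluster $X$ of $2\ell$ vertices. On $X$, the point $x^+$ is resampled uniformly with probability $\lambda$ and otherwise equals $x$. This cluster has conductance at least $\lambda/2$, and Lemma B.1 applies with $\alpha=0$.

Let $\sigma_1\ge\dots\ge\sigma_k$ be the eigenvalues of $\mathbb E[ff^\top]$. Then
$$\mathcal L(f)=-2\,\mathbb E[(1-\lambda\mathbf 1_X)\|f\|^2]-2\lambda W\|\mathbb E[f\mid X]\|^2+\sum_i\sigma_i^2.$$
We have $W\|\mathbb E[f\mid X]\|^2\le\sigma_1$. With $Z=(\lambda+\sigma)^2+(k-1)\sigma^2$, completing squares gives
$$\sum_i\sigma_i^2\ge2\lambda\sigma_1+2\sigma\,\mathbb E\|f\|^2-Z.$$
Since $\lambda+\sigma\le1$, every feasible $f$ satisfies $\mathcal L(f)\ge-2\mu(1-\sigma-\lambda W)-Z$.

Map the vertices of $X$ to
$$\sqrt{(\lambda+\sigma)/W}\,e_1\pm\sqrt{\ell\sigma/W}\,e_i,\qquad 2\le i\le\ell+1,$$
and map both vertices of the $i$-th isolated pair to $\sqrt\mu\,e_{\ell+1+i}$. All squared norms equal $\mu$, and all the inequalities above are equalities. So this map is a global minimizer. Any head misclassifies one vertex in each pair, giving error at least $j\sigma/(2\mu)\ge m/(16k)$. ∎

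## C Proof of Proposition 3.8

Let $K$ be the kernel of a global minimizer, and put $\lambda_*=\min\{\rho^2/2,\mu/m\}$. There is now a single Lagrange multiplier, so $Kf=(u-L)f$ for a constant $u$. The range of $K$ is therefore spanned by eigenfunctions of $L$, and $K=u-L$ on it.

Suppose an eigenfunction $g$ of $L$ with eigenvalue $\lambda'<\lambda_*$ is orthogonal to this range. Then all eigenvalues of $L$ on the range are at most $\lambda'$, since replacing an eigenfunction with a larger eigenvalue by $g$ would reduce the loss. By (1), $L$ has at most $m$ eigenvalues below $\rho^2/2$. So $\operatorname{rank}K\le m-1<k$, and a coordinate is free.

If $\operatorname{tr}K<\mu$, putting a small multiple of $g$ in that coordinate reduces the loss. If $\operatorname{tr}K=\mu$, then $u\ge\mu/m>\lambda'$. Moving an amount $\epsilon$ of trace from a used eigenfunction to $g$ then changes the loss by $-2\epsilon(u-\lambda')+O(\epsilon^2)$. Both cases contradict optimality.

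Thus the features span every eigenfunction with eigenvalue below $\lambda_*$, and we finish as in HaoChen et al. (2021). For each label, take the indicator of the union of its clusters. These indicators have total Dirichlet energy at most $2\alpha$, so their total squared distance from the feature span is at most $2\alpha/\lambda_*$. Use their projections as scores. A point that does not receive its cluster's label has squared score error at least $1/2$. Accounting for the vote, we get $\mathcal E(f)\le2\alpha+8\alpha/\lambda_*$. ∎
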